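# Mixtures of AR(1) Components with Ordinary Smooth Shocks: Identification, Root–$T$ Component Densities, and Minimax Recovery of the Shock Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe one stationary series that is a sum of $K$ independent AR(1) components with distinct poles in $(0,1)$, possibly plus white noise, with at least two summands. The number of components, the poles, and every shock distribution are unknown. Suppose that the shocks are centered, have six moments, and are *ordinary smooth*: up to a shift, the $k$th characteristic function equals $(1+u^2)^{-\beta_k/2}$, with $\beta_k>1$, times a factor whose logarithm is bounded and has a bounded derivative. Put $B=K(\beta_1+\dots+\beta_K)+(K+1)\beta_0$, omitting the last term when there is no white noise. We prove that: (i) an estimator with no tuning parameters recovers the $k$th shock density at rate $T^{-(\beta_k-1/2)/(2B+1)}$ in $L^2$ and $T^{-(\beta_k-1)/(2B+1)}$ in sup–norm; (ii) on classes of sufficiently large radius both rates are *minimax optimal*, with no logarithmic gap, even if the poles are known; and (iii) the same estimator recovers the stationary density of each hidden AR(1) component at the *parametric* rate $T^{-1/2}$ in sup–norm. The exponent $B$ is forced by Descartes' rule of signs.

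## 1 Introduction

Writing a series as a sum of AR(1) components separates shocks by how long they last. Second moments then say how much variance is persistent and how much is transitory. They do not say which shocks are skewed, or whether the large ones are the lasting ones. Such questions are central in work on earnings risk (Horowitz and Markatou, 1996; Bonhomme and Robin, 2010; Arellano et al., 2017), and they require the distribution of each hidden shock.

**This paper.** Xu (2025) estimates the poles and variance shares of an AR(1) mixture, and notes that the full law is identified when the series is Gaussian. We treat every shock law as unknown. We ask whether a single series determines these laws, and how accurately any procedure can estimate them.

**Contributions.** Items 2–4 use Assumption 3.1: at least two summands, and centered shocks with six moments that are ordinary smooth of orders $\beta_k>1$.

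1. **Identification without Gaussianity.** For independent nondegenerate shocks with a logarithmic moment, the law of the series determines the number of components and their poles. If no characteristic function vanishes on an interval, it also determines each shock law up to location (Theorem 2.2).

2. **Polynomial rates for all shock densities.** We derive a dilation equation for each log characteristic function and invert it stably. The resulting estimator requires no knowledge of $K$, the poles, or the smoothness orders (Theorem 3.4).

3. **A matching lower bound.** On classes of sufficiently large radius, no estimator has a faster rate, even with known poles (Theorem 4.1). The bound applies to the whole dependent sample.

4. **Root–$T$ densities for hidden components.** The stationary density of every component with a positive pole is estimated at rate $T^{-1/2}$, although no component is observed and no law is known (Theorem 3.5).

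**Identification and interpretation.** The characteristic function of an AR(1) component decays faster than every power. Deconvolving the marginal law of the series is therefore severely ill posed. Filtering out all the poles leaves a combination of finitely many shocks, whose characteristic function decays like $|u|^{-B}$. Since the poles are positive, Descartes' rule shows that no other filter involves fewer shocks. Two shock laws can also be changed so that their effects on this filter cancel. This makes $T^{1/(2B+1)}$ the highest frequency at which the laws can be told apart.

**Related work.** Fan (1991) gives optimal deconvolution rates with a known error law. With unknown laws, the basic identification device is the lemma of Kotlarski (1967), extended to allow zeros by Evdokimov and White (2012). Li and Vuong (1998), Comte and Kappus (2015), and Kurisu and Otsu (2022) give upper bounds for repeated measurements, and Delaigle et al. (2008) treat symmetric errors.

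The closest work is Bonhomme and Robin (2010). They estimate several factor densities from independent copies of a vector with known loadings, and give upper bounds on the error. We know of no matching minimax bounds in this literature when all laws are unknown, ordinary smooth, and possibly asymmetric. Gassiat et al. (2022) obtain minimax results with unknown noise under different assumptions, with logarithmic rates. The disaggregation literature (Leipus et al., 2013) estimates the distribution of the poles. Root–$T$ density estimation for an *observed* linear process is due to Schick and Wefelmeyer (2007).

Several tools are borrowed. Dilation equations for characteristic functions appear in Belomestny (2003). Our inversion uses the division argument of Ehrenpreis (1955), and the rounding of the pole estimates is Le Cam's device. The variance bound is of the type in Wu (2005). The cuts in the lower bound resemble the splitting of Nummelin (1978).

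**Organization.** Section 2 gives the model and identification. Section 3 constructs the estimator and states its rates. Section 4 states the lower bound. Proofs are in Appendix A, with supporting estimates in Appendices B and C.

## 2 Model and identification

We observe $y_1,\dots,y_T$ from the stationary process

$$y_t=\sum_{k\in\mathcal K}\alpha_{k,t},\qquad \alpha_{k,t}=\rho_k\alpha_{k,t-1}+\varepsilon_{k,t},\qquad 0=\rho_0<\rho_1<\dots<\rho_K<1. \tag{1}$$

There are two settings.

**(A) No measurement noise:** $\mathcal K=\{1,\dots,K\}$.

**(B) Additive white noise:** $\mathcal K=\{0,1,\dots,K\}$.

Put $m=|\mathcal K|$. The shocks are independent across $k$ and $t$. For each $k$ they are identically distributed and nondegenerate, with $\mathbb E\log^+|\varepsilon_{k,t}|<\infty$ and characteristic function $\varphi_k$. We call $(k,t)$ a *site*, with row $k$ and date $t$. We use the conventions $0^0=1$ and $\langle u\rangle=(1+u^2)^{1/2}$.

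Define Lagrange coefficients and two filters by

$$\sum_{h=0}^{m-1}\ell_{k,h}x^h=\prod_{l\in\mathcal K\setminus\{k\}}\frac{x-\rho_l}{\rho_k-\rho_l},\qquad S_{k,t}=y_t-\rho_ky_{t-1},\qquad W_{k,t}=\sum_{h=0}^{m-1}\ell_{k,h}\,y_{t+h}. \tag{2}$$

**Lemma 2.1** (Two measurements of each shock)**.** *The difference $W_{k,t}-\alpha_{k,t}$ involves only shocks dated after $t$. The variables $\varepsilon_{k,t}$, $S_{k,t}-\varepsilon_{k,t}$, and $W_{k,t}-\varepsilon_{k,t}$ are independent.*

**Theorem 2.2** (Identification)**.** *Two models of the form (1) that give $\{y_t\}$ the same law have the same $\mathcal K$ and the same poles. If in one of them no $\varphi_k$ vanishes on an interval, then their shock laws agree up to location.*

**Remark 2.3** (Some condition on zeros is needed)**.** *The combination $\sum_tu_ty_t$ has loadings $\xi_{k,t}=\sum_{h\ge0}\rho_k^hu_{t+h}$ on the shocks. If $\varphi_l$ vanishes outside $[-1,1]$, the joint characteristic function vanishes unless all $|\xi_{l,t}|\le1$. This forces $|u_t|\le2$ and $|\xi_{k,t}|\le2/(1-\rho_k)$. Suppose another shock has a density $p_k$ with compactly supported characteristic function. For large $n$, replacing $p_k(x)$ by $p_k(x)(1+\cos nx)$ then leaves the law of the series unchanged.*

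## 3 Characteristic–function representation and estimation

Let $\mathcal S(\beta,L)$ be the set of laws with mean zero, sixth moment at most $L$, and characteristic function $e^{\psi}$, where

$$\psi(u)=i\mu u-\beta\log\langle u\rangle+b(u),\qquad \mu\in\mathbb R,\quad b(0)=0,\quad \|b\|_\infty,\ \|b'\|_\infty\le L. \tag{3}$$

The function $b$ may be complex. Examples are centered gamma laws of shape $\beta$ and centered, possibly asymmetric, Laplace laws ($\beta=2$). Convolutions of such laws qualify too, and their orders add.

**Assumption 3.1** (Ordinary smooth shocks)**.** *We have $m\ge2$. The vector $(\rho_1,\dots,\rho_K)$ lies in a compact subset $\mathcal R$ of $\{0<\rho_1<\dots<\rho_K<1\}$. For each $k\in\mathcal K$, the law of $\varepsilon_{k,t}$ lies in $\mathcal S(\beta_k,L)$ with $\beta_k>1$.*

Write $\mathcal M(\mathcal R,\beta,L)$ for this class. Constants may depend on the class, and **all $O_{\mathbb P}$ statements are uniform over it**. Let $p_k$ be the density of $\varepsilon_{k,t}$ and $\pi_k$ that of $\alpha_{k,t}$. Since $\psi_k'(0)=0$, we have $|\mu_k|\le L$. Hence

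$$\|p_k\|_\infty\le C,\qquad |\psi_k'(u)|\le C,\qquad |\psi_k''(u)|=\Big|\frac{\varphi_k''(u)}{\varphi_k(u)}-\psi_k'(u)^2\Big|\le C\langle u\rangle^{\beta_k}. \tag{4}$$

### 3.1 A dilation equation

Let $P(x)=\prod_{k=1}^K(1-\rho_kx)$ and

$$P_k(x)=\frac{P(x)}{1-\rho_kx}=\sum_{j=0}^{n_k-1}P_{k,j}x^j,\qquad n_0=K+1,\qquad n_k=K\quad(k\ge1).$$

All the $P_{k,j}$ are nonzero, and $P_{k,0}=1$. Applying $P=P_0$ to the series gives

$$z_t:=\sum_{j=0}^KP_{0,j}\,y_{t-j}=\sum_{k\in\mathcal K}\sum_{j<n_k}P_{k,j}\,\varepsilon_{k,t-j}. \tag{5}$$

Its characteristic function $\Phi$ satisfies

$$|\Phi(u)|\asymp\langle u\rangle^{-B},\qquad B:=\sum_{k\in\mathcal K}n_k\beta_k>\max_k\beta_k+2>3. \tag{6}$$

Call $h$ *Hermitian* if $h(-u)=\overline{h(u)}$. For such $h$ define

$$(D_kh)(u)=\sum_{j<n_k}\frac{\rho_k^j}{P_{k,j}}\,h(P_{k,j}u).$$

**Lemma 3.2** (Two observable equations)**.** *Under Assumption 3.1,*

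$$\psi_k(u)=\int_0^u\frac{\mathbb E[iW_{k,t}e^{ivS_{k,t}}]}{\mathbb E[e^{ivS_{k,t}}]}\,dv,\qquad (D_k\psi_k)(u)=\int_0^u\frac{\mathbb E[iW_{k,t}e^{ivz_t}]}{\Phi(v)}\,dv. \tag{7}$$

The first equation is Kotlarski's formula. For $K\ge2$ its denominator decays faster than every power, so we use it only at bounded frequencies. The second has a polynomial denominator but requires inverting $D_k$. The Mellin symbol of $D_k$ can have zeros, and the next lemma holds regardless. Put

$$\|g\|_{\sigma,v}^2=\int_0^\infty|g(u)|^2\Big(\frac vu\Big)^{2\sigma}\frac{du}u .$$

**Lemma 3.3** (Stable inversion)**.** *Fix $\sigma>3/2$ and a compact pole set $\mathcal R$. There is a constant $C$ such that*

$$\|\delta\|_{\sigma,v}\le C\big(\|D_k\delta\|_{\sigma-1/2,v}+\|D_k\delta\|_{\sigma+1/2,v}\big)$$

*for all poles in $\mathcal R$, all $v>0$, and all measurable Hermitian $\delta$ that vanish near zero and have $\delta(u)/u$ bounded.*

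### 3.2 The estimator

**Step 1: poles.** Let $\hat\gamma$ be the sample autocovariance.

- Take $\hat K$ to be the least $n\ge0$ for which $(\hat\gamma(i+j+1))_{0\le i,j\le n}$ has an eigenvalue at most $T^{-1/4}$.
- Solve the Prony equations $\hat\gamma(h)=\sum_{k=1}^{\hat K}\hat w_k\hat\rho_k^h$ for $1\le h\le2\hat K$.
- Include white noise if $\hat\gamma(0)-\sum_k\hat w_k>T^{-1/4}$.
- Round each $\hat\rho_k$ to the grid $T^{-1/2}\mathbb Z$.

Hats on $P$, $D$, $z$, $S$, and $W$ mean that these poles are used.

**Step 2: empirical equations.** Let $\mathbb E_T$ average over $\hat K<t\le T-\hat K$. Put

$$\hat\Phi(u)=\mathbb E_Te^{iu\hat z_t},\qquad \hat U=\inf\{u\ge0:T|\hat\Phi(u)|^2\le u\},\qquad a=2\max_{k,j}\max\{|\hat P_{k,j}|,|\hat P_{k,j}|^{-1}\}.$$

Let $\check\psi_k$ on $[-a,a]$ and $\hat\Gamma_k$ on $[0,\hat U]$ be the empirical versions of the first and second integrals in (7).

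**Step 3: a convex fit.** Let $\mathcal P$ be the complex span of $1$, $\log u$, and $u$. Define

$$\|g\|_*^2=T\int_1^{\hat U}|g(u)|^2|\hat\Phi(u)|^2\Big(\frac1{\hat U}+\frac1{u^2}\Big)\frac{du}u,\qquad \operatorname{pen}(h)=\inf_{g\in\mathcal P}\sup_{u\ge1}|h(u)-g(u)|.$$

Among measurable Hermitian $h$ equal to $\check\psi_k$ on $[-a,a]$, choose $\hat\psi_k$ within $1$ of the infimum of

$$\|\hat D_kh-\hat\Gamma_k\|_*+\operatorname{pen}(h). \tag{8}$$

This choice can be made measurably. Indeed, the infimum is unchanged if on $(a,\infty)$ we allow only elements of $\mathcal P$ plus step functions, all with rational data.

**Step 4: inversion.** Set

$$\hat p_k(x)=\frac1{2\pi}\int_{-\hat U}^{\hat U}e^{-iux+\hat\psi_k(u)}du,\qquad \hat\pi_k(x)=\frac1{2\pi}\int_{-\hat U}^{\hat U}\exp\Big\{-iux+\sum_{j\ge0}\hat\psi_k(\hat\rho_k^ju)\Big\}du .$$

If a step is undefined, set all estimates to zero.

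### 3.3 Rates of convergence

**Theorem 3.4** (Shock densities)**.** *Under Assumption 3.1, Step 1 returns $\mathcal K$ with probability tending to one. For every $k\in\mathcal K$ and $q\in\{2,\infty\}$,*

$$\|\hat p_k-p_k\|_q=O_{\mathbb P}\big(T^{-(\beta_k-1+1/q)/(2B+1)}\big).$$

**Theorem 3.5** (Component densities)**.** *Under Assumption 3.1, for $k=1,\dots,K$,*

$$\|\hat\pi_k-\pi_k\|_\infty=O_{\mathbb P}(T^{-1/2}).$$

For example, one AR(1) component plus noise, both with Laplace shocks, has $B=6$. Each shock density is then estimated at the $L^2$ rate $T^{-3/26}$, and the density of the hidden state at rate $T^{-1/2}$.

## 4 Descartes' rule and the minimax lower bound

**Theorem 4.1** (Optimality)**.** *Fix $\mathcal K$ with $m\ge2$, poles $\rho$ as in (1), and orders $\beta_k>1$. There are $L_0,c>0$ such that, for all $L\ge L_0$, $k\in\mathcal K$, and $q\in\{2,\infty\}$,*

$$\liminf_{T\to\infty}\ \inf_{\hat p}\ \sup_{\mathcal M(\{\rho\},\beta,L)}\mathbb P\Big(\|\hat p-p_k\|_q\ge c\,T^{-(\beta_k-1+1/q)/(2B+1)}\Big)\ge\frac14 .$$

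*The infimum is over all estimators based on $y_1,\dots,y_T$.*

The proof must account for every linear combination of the data. For a finitely supported real array $\xi=(\xi_{k,t})$, define

$$(H\xi)_{k,l,t}=(\xi_{k,t}-\rho_k\xi_{k,t+1})-(\xi_{l,t}-\rho_l\xi_{l,t+1}),\qquad k<l. \tag{9}$$

Call $\xi$ a *finite filter* if $H\xi=0$. The loadings of $z_t$ in (5) form a finite filter $\zeta^t$, and we call its support a *window*. For a finite set $J$ of sites, let $d(J)$ be the dimension of the space of finite filters supported in $J$. Put $\beta(J)=\sum_{(k,t)\in J}\beta_k$.

**Proposition 4.2** (Windows are the smallest filters)**.** *Let $m\ge2$ and $\beta_k>1$ for all $k$.*

1. *A nonzero finite filter has at least $n_k$ nonzero entries in row $k$. If equality holds in every row, it is a multiple of some $\zeta^t$.*
2. *If $J$ is the support of a nonzero finite filter and is not a window, then $d(J)-2\beta(J)\le-2B-1$.*
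3. *A finite filter with at most one nonzero entry outside the support of $\zeta^t$ is a multiple of $\zeta^t$.*

In the proof of Theorem 4.1, the shock laws are perturbed near a frequency $U$. A support $J$ contributes at most a multiple of $U^{d(J)-2\beta(J)}$ to the information per observation. By part 2, this is $O(U^{-2B-1})$ unless $J$ is a window. On windows, we perturb two laws in opposite directions and gain the missing factor $U^{-2}$.

## Conclusions

For independent ordinary smooth shocks of orders above one, a single series reveals the whole distributional structure of an AR(1) mixture. Stationary component densities can be estimated at the parametric rate. Shock densities have an explicit polynomial minimax rate, which is the same whether or not the poles are known. The rate theorems do not cover Gaussian shocks, characteristic functions with real zeros, orders $\beta_k\le1$, or poles that merge or approach one.

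# A Proofs for main results

*Proof of Lemma 2.1.* For $j\ge0$, the loading of $W_{k,t}$ on $\varepsilon_{l,t-j}$ is

$$\rho_l^j\sum_h\ell_{k,h}\rho_l^h=\rho_k^j\,\mathbf 1\{l=k\}.$$

This proves the first claim. It follows that $W_{k,t}-\varepsilon_{k,t}$ involves only row $k$ before date $t$ and shocks after date $t$. On the other hand,

$$S_{k,t}-\varepsilon_{k,t}=\sum_{l\ne k}(\alpha_{l,t}-\rho_k\alpha_{l,t-1})$$

involves only the other rows up to date $t$. The three sets of sites are disjoint. □

*Proof of Theorem 2.2.* Write both models on the union of their pole sets, giving absent components zero shocks. Lemma 2.1 applies to both with the same filters. We follow Kotlarski's argument.

Fix $k$, and let $\varphi$ and $\tilde\varphi$ be the two characteristic functions of its shock. The common characteristic function $\Xi$ of $(S_{k,t},W_{k,t})$ satisfies

$$\Xi(u,v)\,\varphi(u)\varphi(v)=\varphi(u+v)\,\Xi(u,0)\,\Xi(0,v),$$

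and likewise with $\tilde\varphi$. Put $R=\tilde\varphi/\varphi$. Then

$$\tilde\varphi(u+v)=R(u)R(v)\varphi(u+v)\qquad\text{whenever }\Xi(u,0)\,\Xi(0,v)\ne0. \tag{10}$$

Near zero, $R$ is continuous, Hermitian, and multiplicative, so $R(u)=e^{icu}$ with $c$ real. A characteristic function of modulus one near zero belongs to a degenerate law. Hence a pole is present in one model exactly when it is present in the other.

Now suppose that no $\varphi_l$ vanishes on an interval. After a shift, $\tilde\varphi=\varphi$ on some interval $(-s,s)$. The functions $\Xi(\cdot,0)$ and $\Xi(0,\cdot)$ are characteristic functions of convergent series of shocks. On any compact set, a sufficiently remote tail of such a series has a nonvanishing characteristic function. Their zero sets are therefore locally finite unions of closed nowhere dense sets. By (10) and continuity, $\tilde\varphi=\varphi$ on $(-2s,2s)$. Iterating gives equality everywhere. □

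*Proof of Lemma 3.2.* Let $X=\sum_\iota x_\iota\varepsilon_\iota$ and $W=\sum_\iota w_\iota\varepsilon_\iota$, where $\iota$ runs over sites and the loadings are summable. Independence and (4) give

$$\mathbb Ee^{iuX}=\exp\sum_\iota\psi_\iota(x_\iota u),\qquad \frac{\mathbb E[iWe^{iuX}]}{\mathbb Ee^{iuX}}=\sum_\iota w_\iota\psi_\iota'(x_\iota u). \tag{11}$$

Since $\psi_\iota'(0)=0$, only sites shared by $X$ and $W$ contribute. Take $W=W_{k,t}$. By Lemma 2.1, the ratio equals $\psi_k'(u)$ for $X=S_{k,t}$, and $\sum_j\rho_k^j\psi_k'(P_{k,j}u)$ for $X=z_t$. Integrate in $u$. □

*Proof of Lemma 3.3.* Since $D_k$ commutes with dilations, take $v=1$. Put $e_j=|P_{k,j}|$. Consider the entire functions

$$\chi(s)=\sum_j\omega_j\rho_k^je_j^{s-1},\qquad |\omega_j|=1,\quad\rho\in\mathcal R.$$

They form a compact family under locally uniform convergence.

No member is identically zero. For $k=0$, only the term $j=0$ is present. For $k\ge1$, the $e_j$ are elementary symmetric polynomials of positive numbers, so they are strictly log-concave by Newton's inequalities. At most one $j\ge1$ therefore has $e_j=e_0=1$. Thus the constant term of the exponential sum $\chi$ has modulus at least $1-\rho_k$.

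Each $\chi$ is consequently bounded away from zero on some annulus centered at $\sigma$ inside the disc $|s-\sigma|<1/2$. The same annulus works for all nearby members of the family. Compactness and the mean value property give one constant $C$ such that

$$|F(\sigma)|^2\le C\iint_{|s-\sigma|<1/2}|\chi(s)F(s)|^2 \tag{12}$$

for every $\chi$ and every $F$ analytic on the disc.

Let $F(s)=\int_0^\infty\operatorname{Re}\delta(u)\,u^{-s-1}du$, which is analytic for $\operatorname{Re}s>1$. The same transform of $\operatorname{Re}D_k\delta$ is $\chi F$ with $\omega_j=(-1)^j$. For the imaginary parts, the same holds with $\omega_j=1$. Vertical translates of these symbols stay in the family.

Apply (12) to the translates by $i\tau$, integrate over $\tau\in\mathbb R$, and use Plancherel's theorem. This gives

$$\|\delta\|_{\sigma,1}^2\le C\int_{\sigma-1/2}^{\sigma+1/2}\|D_k\delta\|_{x,1}^2\,dx .$$

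Finally, $u^{-2x}\le u^{-2\sigma+1}+u^{-2\sigma-1}$ on this range of $x$. □

*Proof of Theorem 3.4.* Put $U=T^{1/(2B+1)}$. We work on the events of Lemma B.2(a) and (b), with $\hat\rho$ in a fixed compact neighborhood of $\mathcal R$. Fix $k$ and drop it from the notation.

*Basic inequality.* Let $h^\circ$ equal $\check\psi$ on $[-a,a]$ and $\psi$ elsewhere. By (3) and Lemma B.2(c), $\operatorname{pen}(h^\circ)=O_{\mathbb P}(1)$. The function $\hat D(h^\circ-\psi)$ is uniformly $O_{\mathbb P}(T^{-1/2})$ and vanishes beyond $a^2$. By Lemma B.2(d), the criterion (8) at $h^\circ$ is therefore $O_{\mathbb P}(1)$. Hence $\delta:=\hat\psi-h^\circ$ vanishes on $[-a,a]$ and satisfies

$$\|\hat D\delta\|_*+\operatorname{pen}(\delta)=O_{\mathbb P}(1). \tag{13}$$

*Frequencies outside the fitted range.* The function $\hat D\delta$ vanishes on $(0,1]$. Write an element of $\mathcal P$ as

$$c_0+c_1\log(u/\hat U)+c_2u/\hat U. \tag{14}$$

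Its coefficients are bounded by an absolute constant times its $L^2(du/u)$ norm on $[\hat U/2,\hat U]$.

The space $\mathcal P$ is invariant under dilation and conjugation. By (13), $\hat D\delta$ is thus uniformly within $O_{\mathbb P}(1)$ of an element of $\mathcal P$ on $[a,\infty)$. Also by (13), its $L^2(du/u)$ norm on $[\hat U/2,\hat U]$ is $O_{\mathbb P}(1)$. It follows that

$$|\hat D\delta(u)|\le O_{\mathbb P}(1)\,u/U\qquad(u\ge\hat U). \tag{15}$$

*Inversion.* On $[1,\hat U]$, the weight in $\|\cdot\|_*^2$ relative to $du/u$ is comparable to $(U/u)^{2B}+Tu^{-2B-2}$. Apply Lemma 3.3 with $(\sigma,v)=(B-1/2,U)$ and with $(\sigma,v)=(B+3/2,1)$. By (13) and (15),

$$\|\delta\|_{B-1/2,U}=O_{\mathbb P}(1),\qquad \|\delta\|_{B+3/2,1}=O_{\mathbb P}(T^{-1/2}+U^{-B-1})=O_{\mathbb P}(T^{-1/2}). \tag{16}$$

By (13), $\delta$ itself is uniformly within $O_{\mathbb P}(1)$ of a function (14) on $[1,\infty)$. The first bound in (16) makes its coefficients $O_{\mathbb P}(1)$. Since $\delta(1)=0$, we also have $c_1\log\hat U=O_{\mathbb P}(1)$. Therefore

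$$\sup_{|u|\le\hat U}|\delta(u)|=O_{\mathbb P}(1). \tag{17}$$

*Density error.* On $[-a,a]$ we have $|e^{\hat\psi}-\varphi|=O_{\mathbb P}(T^{-1/2})$. On $(a,\hat U]$, (17) gives $|e^{\hat\psi(u)}-\varphi(u)|\le O_{\mathbb P}(1)\,u^{-\beta}|\delta(u)|$. Since $B>\beta$, (16) and the Cauchy–Schwarz inequality yield

$$\int_a^{\hat U}u^{-2\beta}|\delta|^2\,du=O_{\mathbb P}(U^{1-2\beta}),\qquad \int_a^{\hat U}u^{-\beta}|\delta|\,du=O_{\mathbb P}(U^{1-\beta}).$$

The integrals of $|\varphi|^2$ and $|\varphi|$ beyond $\hat U$ have the same orders. Plancherel's theorem and Fourier inversion finish the proof. □

*Proof of Theorem 3.5.* Keep the preceding notation. The characteristic function of $\alpha_{k,t}$ is $\prod_{j\ge0}\varphi(\rho^ju)$. Retaining any fixed number of factors shows that it decays faster than every power, uniformly over the class. Frequencies beyond $\hat U$ are therefore negligible.

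For $0\le u\le\hat U$, the error in its logarithm is

$$\Delta(u)=\sum_{j\ge0}\delta(\hat\rho^ju)+\sum_{j\ge0}\big\{h^\circ(\hat\rho^ju)-\psi(\rho^ju)\big\}.$$

The second sum is at most $O_{\mathbb P}(T^{-1/2})\,u$ in modulus, by (4) and Lemma B.2(a),(c). The first sum has $O(\log(2+u))$ nonzero terms. Thus (17) gives $e^{|\Delta(u)|}\le(2+u)^{O_{\mathbb P}(1)}$.

Moreover, $\|\delta(\hat\rho^j\,\cdot)\|_{\sigma,1}=\hat\rho^{j\sigma}\|\delta\|_{\sigma,1}$. By (16), the first sum has $\|\cdot\|_{B+3/2,1}$ norm $O_{\mathbb P}(T^{-1/2})$.

Now use $|e^\Delta-1|\le|\Delta|e^{|\Delta|}$, the rapid decay, and the Cauchy–Schwarz inequality. The $L^1$ error of the estimated characteristic function is $O_{\mathbb P}(T^{-1/2})$, and Fourier inversion gives the claim. □

*Proof of Proposition 4.2.* Put $A_k(x)=\sum_t\xi_{k,t}x^{-t}$. The equation $H\xi=0$ says that $(1-\rho_kx)A_k(x)$ does not depend on $k$. This common Laurent polynomial is divisible by $P$. So the finite filters are exactly the arrays with $A_k=P_kQ$ for some Laurent polynomial $Q$. Monomials $Q$ give the multiples of the $\zeta^t$.

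*Part 1.* For $Q\ne0$, the product $P_kQ$ has at least $n_k-1$ positive roots. By Descartes' rule it has at least $n_k$ terms.

Suppose that equality holds in every row. If $K=1$, then $Q=A_1$ has one term. If $K\ge2$, shift so that $Q$ is a polynomial with $Q(0)\ne0$, and put

$$R(x)=Q(x)\prod_{l=3}^K(1-\rho_lx)=\sum_sR_sx^s .$$

Call $s$ *leading* if $R_s\ne0$ and $R_{s-1}R_s\le0$, where $R_{-1}=0$. The coefficients of $R$ have at least $K-2$ sign changes, so there are at least $K-1$ leading indices.

For any $\rho>0$, the polynomial $(1-\rho x)R$ has a nonzero coefficient at each leading index and at $\deg R+1$. Both $A_1=(1-\rho_2x)R$ and $A_2=(1-\rho_1x)R$ have exactly $K$ terms. Hence there are exactly $K-1$ leading indices, and every other $s\in[0,\deg R]$ satisfies

$$R_s=\rho_1R_{s-1}=\rho_2R_{s-1}.$$

For the least such $s$, the index $s-1$ is leading, so $R_{s-1}\ne0$. This contradicts $\rho_1\ne\rho_2$. Thus $\deg R=K-2$ and $Q$ is constant.

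*Part 2.* If $d(J)=1$, part 1 gives $\beta(J)>B+1$, which suffices. Let $d=d(J)\ge2$. A filter is determined by any one of its rows, so each row of $J$ has at least $d$ sites. Requiring $d-1$ of them to vanish leaves a nonzero filter. By part 1, row $k$ therefore has at least $n_k+d-1$ sites. Since $m\ge2$, we get $\beta(J)\ge B+2(d-1)$, and so $d-2\beta(J)\le-2B-2$.

*Part 3.* Take $t=0$. If $Q$ is not constant, then in every row the highest or lowest term of $P_kQ$ lies outside the window. There are at least two rows. □

*Proof of Theorem 4.1.* Fix $k$ and another row $l$. We construct two models that differ only in these rows.

*Step 1: the two models.* Let $\theta\ge0$ be smooth, even, nonzero, and compactly supported away from zero. Put

$$\theta_k(x)=\sum_j\theta(P_{l,j}x),\qquad \theta_l(x)=-\sum_j\theta(P_{k,j}x),$$

and $\theta_r=0$ in all other rows. The two double sums cancel, so

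$$\sum_{r\in\mathcal K}\sum_j\theta_r(P_{r,j}x)=0\qquad\text{for all }x. \tag{18}$$

Let $U$ be large. For $n\in\mathbb Z$ define

$$c_r(0)=1,\qquad c_r(n)=\kappa\langle n\rangle^{-\beta_r}\quad(n\ne0),\qquad \tilde c_r(n)=c_r(n)e^{\theta_r(n/U)} .$$

Let $F_r(x)=\sum_nc_r(n)e^{inx}$, and define $\tilde F_r$ likewise. Fix $\kappa>0$ so small that all these functions take values in $[1/2,3/2]$, for every $U$.

Let $\mathrm n$ be the standard normal density. Put $Z_r=\int\mathrm nF_r$ and $\tilde Z_r=\int\mathrm n\tilde F_r$, so that $\tilde Z_r-Z_r=O(e^{-cU^2})$. For a constant $\lambda\in(0,1)$ chosen in Step 4, set

$$p_r=(1-\lambda)\mathrm n+\lambda\,\mathrm nF_r/Z_r,\qquad \tilde p_r=(1-\lambda)\mathrm n+\lambda\,\mathrm n\tilde F_r/\tilde Z_r .$$

These densities are even and at most $3\mathrm n$. The characteristic function of $\tilde p_r$ is

$$(1-\lambda)e^{-u^2/2}+\frac\lambda{\tilde Z_r}\sum_n\tilde c_r(n)e^{-(u-n)^2/2}.$$

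It is positive and comparable to $\langle u\rangle^{-\beta_r}$, and its derivative is $O(\langle u\rangle^{-\beta_r})$, uniformly in $U$. The same holds for $p_r$. Both models thus lie in $\mathcal M(\{\rho\},\beta,L_0)$ for some $L_0$ independent of $U$.

Since $\theta_k\ge0$ is nonzero, Parseval's identity on $[-\pi,\pi]$ and evaluation at zero give

$$\|\tilde p_k-p_k\|_q\ge c\,U^{-(\beta_k-1+1/q)},\qquad q\in\{2,\infty\}. \tag{19}$$

*Step 2: independent blocks.* Declare each site *active* with probability $\lambda$, independently. Inactive shocks are standard normal. Active shocks have density $\mathrm nF_r/Z_r$ in the first model and $\mathrm n\tilde F_r/\tilde Z_r$ in the second. The labels have the same law in both models, and we condition on them.

Call a pair of dates $(2j,2j+1)$ *quiet* if all its $2m$ sites are inactive. Cut time in the middle of every quiet pair. Each resulting block of dates $[t_0,t_1]$ has no active site at $t_0$ or $t_1$.

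Let $x$ be the vector of shocks in a block. Let $\Pi^\perp$ project onto the span of the rows of $H$ in (9) with $t_0\le t<t_1$, and put $\Pi=I-\Pi^\perp$. Adding such a row to $x$ raises one state at date $t$ by one, lowers another by one, and changes no other state. So the block's contribution to the series is a function of $\Pi x$.

Let $\tau$ be the date just before the first block that meets $[1,T]$. The sample is a function of the state vector at $\tau$ and of the vectors $\Pi x$ for the blocks meeting $[1,T]$. Given the labels, these are independent.

*Step 3: information in one block.* Let the block have an active set $\mathcal A$ of size $N\ge1$. Take $x$ standard normal as a reference law, and put

$$\Lambda=\mathbb E\Big[\prod_{\iota\in\mathcal A}F_\iota(x_\iota)\,\Big|\,\Pi x\Big],\qquad \tilde\Lambda=\mathbb E\Big[\prod_{\iota\in\mathcal A}\tilde F_\iota(x_\iota)\,\Big|\,\Pi x\Big].$$

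The two laws of $\Pi x$ have densities $\Lambda/\mathbb E\Lambda$ and $\tilde\Lambda/\mathbb E\tilde\Lambda$ under this reference. Both $\Lambda$ and $\tilde\Lambda$ lie in $[2^{-N},2^N]$, and $|\mathbb E\tilde\Lambda-\mathbb E\Lambda|\le\|\tilde\Lambda-\Lambda\|_2$. Their chi-square divergence therefore satisfies $\chi^2\le C^N\|\tilde\Lambda-\Lambda\|_2^2$.

For $\xi\in\mathbb Z^{\mathcal A}$, extended by zero, put

$$\Theta(\xi)=\sum_\iota\theta_\iota(\xi_\iota/U),\qquad \nu_\xi=\big(e^{\Theta(\xi)}-1\big)\prod_{\iota\in\mathcal A}c_\iota(\xi_\iota).$$

Since $\mathbb E[e^{i\xi\cdot x}\mid\Pi x]=e^{i\xi\cdot\Pi x-|\Pi^\perp\xi|^2/2}$,

$$\|\tilde\Lambda-\Lambda\|_2^2=\sum_{\xi,\xi'}\nu_\xi\nu_{\xi'}\exp\Big\{-\tfrac12\big(|\Pi(\xi-\xi')|^2+|\Pi^\perp\xi|^2+|\Pi^\perp\xi'|^2\big)\Big\}.$$

The exponent is at most $-\frac18|\xi-\xi'|^2-\frac14|\Pi^\perp\xi|^2-\frac14|\Pi^\perp\xi'|^2$. Young's convolution inequality gives

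$$\|\tilde\Lambda-\Lambda\|_2^2\le C^N\sum_\xi\nu_\xi^2\,e^{-|\Pi^\perp\xi|^2/2}.$$

Because $\xi$ vanishes at dates $t_0$ and $t_1$, the coordinates of $H\xi$ outside $t_0\le t<t_1$ are zero. The remaining coordinates agree with those of $H\Pi^\perp\xi$. The operator $H$ is bounded on $\ell^2$, so $|H\xi|\le C|\Pi^\perp\xi|$. Also $|\nu_\xi|\le C^N|\Theta(\xi)|\prod_\iota\langle\xi_\iota\rangle^{-\beta_\iota}$. Lemma C.1 now yields

$$\chi^2\le C_1^NU^{-2B-1}, \tag{20}$$

with $C_1\ge1$ independent of $\lambda$. A block with no active site has $\chi^2=0$.

*Step 4: summing over blocks.* A block with $g$ interior pairs has $N\le2mg$. It occurs at a given position with probability at most $(2m\lambda)^g$, and at most $T(2g+3)$ positions meet $[1,T]$. Choose $\lambda$ so that $2m\lambda C_1^{2m}\le1/2$. By (20), the expected sum of the block divergences is at most $CTU^{-2B-1}$.

Date $\tau$ has no active site. The state at $\tau$ is therefore a standard normal vector plus the independent vector $(\sum_{j\ge1}\rho_r^j\varepsilon_{r,\tau-j})_r$. Since $\|\tilde F_r-F_r\|_\infty\to0$, the shocks of the two models can be coupled with $\mathbb E|\varepsilon_\iota-\tilde\varepsilon_\iota|=o(1)$, uniformly over sites and labels. The total variation distance between normal laws with identity covariance is at most the distance between their means. So the two laws of this state are $o(1)$ apart.

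Kullback–Leibler divergence is additive over independent blocks and is bounded by $\chi^2$. By the inequalities of Pinsker and Jensen, the two laws of $(y_1,\dots,y_T)$ have total variation distance at most

$$C\big(TU^{-2B-1}\big)^{1/2}+o(1).$$

Take $U=(C_2T)^{1/(2B+1)}$ with $C_2$ large, so that this is eventually at most $1/2$. Every test between the models then has an error probability of at least $1/4$ under one of them. The separation (19) gives the theorem. □

# B Bounds for the empirical equations

**Lemma B.1** (Variance of an average)**.** *Let $X_t$ be a square-integrable, shift-equivariant function of the shocks. Let $X_0^{(\iota)}$ be $X_0$ with the shock at site $\iota$ resampled. Then*

$$\|(\mathbb E_T-\mathbb E)X\|_2\le CT^{-1/2}\sum_\iota\|X_0-X_0^{(\iota)}\|_2 .$$

*Proof.* Write $\Delta_{k,s}=\|X_0-X_0^{(k,s)}\|_2$. By the inequality of Efron and Stein (1981), the variance of a sum over $n$ consecutive dates is at most $\sum_{k,s}(\sum_t\Delta_{k,s-t})^2$. By Young's inequality, this is at most $n(\sum_{k,s}\Delta_{k,s})^2$. □

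**Lemma B.2.** *Let $U=T^{1/(2B+1)}$. Uniformly under Assumption 3.1:*

*(a) Step 1 returns $\mathcal K$ with probability tending to one, and $\hat\rho-\rho=O_{\mathbb P}(T^{-1/2})$.*

*(b) With probability tending to one, $\hat U\asymp U$ and $|\hat\Phi(u)|\asymp\langle u\rangle^{-B}$ on $[0,\hat U]$.*

*(c) $\sup_{|u|\le a}|\check\psi_k'(u)-\psi_k'(u)|=O_{\mathbb P}(T^{-1/2})$.*

*(d) $\|\hat D_k\psi_k-\hat\Gamma_k\|_*=O_{\mathbb P}(1)$.*

*Proof.* (a) Lemma B.1 gives $\hat\gamma(h)-\gamma(h)=O_{\mathbb P}(T^{-1/2})$ for each fixed $h$. Here $\gamma(h)=\sum_{k\in\mathcal K}w_k\rho_k^h$ and $w_k=\operatorname{Var}\alpha_{k,t}$. The $w_k$ are bounded away from zero, because $|\varphi_k(u_0)|\le1/2$ at some fixed $u_0$. The population Hankel matrices in Step 1 are thus uniformly positive definite up to size $K$, and singular at size $K+1$. The Prony map is smooth near distinct positive poles with positive weights. This proves (a).

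Only boundedly many grid points lie within a given multiple of $T^{-1/2}$ of $\rho$. It therefore suffices to prove (b)–(d) for *deterministic* $\hat\rho$ with $|\hat\rho-\rho|\le CT^{-1/2}$.

*Preliminary bounds.* Fix $k$, write $W=W_{k,t}$, and let $0\le u\le MU$ for a large constant $M$. By (6), $U^7\le T$. For $Q\in\{1,z,W\}$ put

$$e_Q(u)=(\mathbb E_T-\mathbb E)[Qe^{iuz}],\qquad \hat e_Q(u)=(\mathbb E_T-\mathbb E)[\hat Qe^{iu\hat z}].$$

We claim that

$$\|e_Q(u)\|_2\le CT^{-1/2},\qquad \|\hat e_Q(u)-e_Q(u)\|_2\le C\langle u\rangle^2/T. \tag{21}$$

The first bound follows from Lemma B.1, because $z$ involves finitely many shocks and $Q$ has summable loadings. For the second, view $\hat Qe^{iu\hat z}-Qe^{iuz}$ as a function of $Y=(y_{t-K},\dots,y_{t+K})$. Its gradient is at most $CT^{-1/2}\langle u\rangle^2(1+|Y|^2)$. Resampling a shock $j$ dates back changes $Y$ by $O(\rho_K^j)$ in $L^6$. Hölder's inequality and Lemma B.1 give the claim.

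Let $\Phi_\circ(u)=\mathbb Ee^{iu\hat z}$ and $G_\circ(u)=\mathbb E[i\hat We^{iu\hat z}]/\Phi_\circ(u)$. The loadings of $\hat z$ and $\hat W$ differ from those of $z$ and $W$ by $O(T^{-1/2})$ in $\ell^1$. By (4), (6), and (11),

$$\Big|\frac{\Phi_\circ}{\Phi}-1\Big|\le\frac{Cu}{\sqrt T},\qquad |G_\circ|\le C,\qquad |G_\circ-(D_k\psi_k)'|\le\frac{C\langle u\rangle^{B-1}}{\sqrt T},\qquad |\hat D_k\psi_k-D_k\psi_k|\le\frac{Cu}{\sqrt T}. \tag{22}$$

(b) The sequence $z_t$ is $K$–dependent, so $\mathbb E|e_1(u)|^4+\mathbb E|e_1'(u)|^4\le CT^{-2}$. Sobolev's inequality on unit intervals gives

$$\sup_{u\le MU}|e_1(u)|=O_{\mathbb P}(U^{1/4}T^{-1/2}).$$

Since $(\hat e_1-e_1)'=i(\hat e_z-e_z)$, the same inequality and (21) give

$$\sup_{u\le MU}|\hat e_1(u)-e_1(u)|=O_{\mathbb P}(U^{5/2}/T).$$

Both bounds are of smaller order than $U^{-B}=(U/T)^{1/2}$. With (22), this shows that $\hat\Phi/\Phi\to1$ in probability, uniformly on $[0,MU]$. Now (6) and the definition of $\hat U$ give (b).

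(c) Consider the empirical numerator and denominator in the first integrand of (7), on a fixed bounded interval. Replacing $\hat\rho$ by $\rho$ changes each by $O_{\mathbb P}(T^{-1/2})$, uniformly in the frequency. At the true poles, Lemma B.1 bounds their centered versions, and the derivatives of these, by $CT^{-1/2}$ in $L^2$. Sobolev's inequality makes the bounds uniform. By (4) and (11), the population denominator is bounded away from zero. This proves (c).

(d) We have the exact expansion

$$\hat\Gamma_k'-G_\circ=\frac{ie_W-G_\circ e_1}{\Phi_\circ}+\frac{i(\hat e_W-e_W)-G_\circ(\hat e_1-e_1)}{\Phi_\circ}-\frac{(i\hat e_W-G_\circ\hat e_1)\hat e_1}{\Phi_\circ\hat\Phi}. \tag{23}$$

Let $1\le u\le MU$. The integral of the first term over $[0,u]$ is $(\mathbb E_T-\mathbb E)[iWg_1(z)-g_2(z)]$, where

$$g_1(x)=\int_0^u\frac{e^{ivx}}{\Phi_\circ(v)}\,dv,\qquad g_2(x)=\int_0^u\frac{G_\circ(v)e^{ivx}}{\Phi_\circ(v)}\,dv .$$

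Plancherel's theorem gives $\int|g_1|^2+\int|g_2|^2\le Cu^{2B+1}$. Conditionally on any one shock, $z$ has a bounded density, because it contains another shock with coefficient one. Hence, for $j=1,2$ and every site $\iota$,

$$\|g_j(z)\|_2+\|\varepsilon_\iota g_j(z)\|_2\le Cu^{B+1/2}.$$

The loadings of $W$ are summable, and $z$ involves finitely many sites. Lemma B.1 therefore bounds the integral by $Cu^{B+1/2}T^{-1/2}$ in $L^2$.

By (21), the integral of the second term has $L^2$ norm at most $Cu^{B+3}/T\le Cu^{B+1/2}T^{-1/2}$. By (22), the deterministic error $\int_0^uG_\circ-\hat D_k\psi_k(u)$ obeys the same bound. On the event in (b), the expected squared $\|\cdot\|_*$ norm of these three errors is at most

$$C\int_1^{MU}\Big(\frac1U+\frac1{u^2}\Big)du\le C .$$

On that event, the integral of the last term in (23) is bounded by

$$R(u)=C\int_0^u\langle v\rangle^{2B}\big(|\hat e_W(v)|+|\hat e_1(v)|\big)|\hat e_1(v)|\,dv .$$

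This function is increasing, and $\mathbb ER(u)\le Cu^{2B+1}/T$ by (21). Split $[1,\hat U]$ into dyadic intervals. The expectation of $\|R\|_*$ on the event is at most

$$C\sum_{u=2^j\le2MU}\sqrt T\,u^{-B}\big(U^{-1/2}+u^{-1}\big)\frac{u^{2B+1}}T\le C .$$

This proves (d). □

# C A frequency sum

**Lemma C.1.** *Let $\Theta$ be as in the proof of Theorem 4.1, and fix $c>0$. There are $C$ and $U_0$ such that, for all $U\ge U_0$ and every set $\mathcal A$ of $N\ge1$ sites,*

$$\sum_{\xi\in\mathbb Z^{\mathcal A}}\Theta(\xi)^2e^{-c|H\xi|^2}\prod_{\iota\in\mathcal A}\langle\xi_\iota\rangle^{-2\beta_\iota}\le C^NU^{-2B-1}.$$

*Proof.* Let $M=\lceil2B+1\rceil$. Write $\xi_J$ for $\xi$ set to zero outside $J$. Powers of $N$ are absorbed into $C^N$ throughout.

The entries of $H^{\mathsf T}H$ take finitely many values. So only finitely many principal submatrices of size at most $M$ occur. Two facts follow, with constants uniform over $|J|\le M$:

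- **(F1)** The array $\xi_J$ is within $C|H\xi_J|$ of a finite filter supported in $J$.
- **(F2)** For $V\ge1$ and fixed entries outside $J$, the sum of $e^{-c|H\xi|^2/2}$ over integer $\xi_J$ with $\|\xi_J\|_\infty<2V$ is at most $CV^{d(J)}$.

For (F2), choose $|J|-d(J)$ linearly independent columns of $H$ indexed by $J$. The sum over these coordinates is a shifted nondegenerate Gaussian sum, and is uniformly bounded. The other coordinates take at most $(4V+1)^{d(J)}$ values.

We have $|\Theta|\le CN$, and $\Theta(\xi)=0$ unless $\|\xi\|_\infty\ge c_0U$ for some $c_0>0$. Split the sum into shells $V\le\|\xi\|_\infty<2V$, where $V=2^nc_0U$ and $n\ge0$. Fix a small constant $\eta>0$ and put

$$J_j=\{\iota:|\xi_\iota|\ge\eta^jV\},\qquad 0\le j\le M.$$

*Negligible terms.* Terms with $|J_M|\ge M$ contribute at most $C^NV^{-M}$ to a shell. Indeed, there are at most $N^M$ ways to select $M$ large entries, and $\sum_{|n|\ge\eta^MV}\langle n\rangle^{-2\beta_\iota}\le C/V$ for each of them. Terms with $|H\xi|\ge\eta^MV$ contribute at most $C^Ne^{-c'V^2}$. Both bounds are at most $C^NV^{-2B-1}$.

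*The large entries form the support of a filter.* For every remaining $\xi$, there is $j<M$ with $J_j=J_{j+1}=:J$ and $1\le|J|<M$. Entries outside $J$ are smaller than $\eta^{j+1}V$. The array $H\xi_J=H\xi-H\xi_{J^c}$ has boundedly many nonzero coordinates, so $|H\xi_J|\le C\eta^{j+1}V$.

By (F1), $\xi_J$ is within $C'\eta^{j+1}V$ of a finite filter supported in $J$, with $C'$ independent of $\eta$. Choose $\eta<1/C'$. This filter is then nonzero at every site of $J$, so $J$ is its support. There are at most $C^N$ possible sets $J$.

*Supports other than windows.* Sum first over $\xi_J$ using (F2), and then over the remaining entries. By Proposition 4.2(2), the contribution is at most

$$C^NV^{d(J)-2\beta(J)}\le C^NV^{-2B-1}.$$

*Windows.* Let $J$ be the support of $\zeta^t$, so that $d(J)=1$ and $\beta(J)=B$. Let $x_1\ge x_2$ be the two largest moduli of entries outside $J$, counting zeros. Let $J'$ be $J$ together with a site where $x_1$ is attained.

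Then $|H\xi_{J'}|\le C(|H\xi|+x_2)$. By (F1) and Proposition 4.2(3), there is a real $s$ with

$$\|\xi-s\zeta^t\|_1\le CN(|H\xi|+x_2).$$

The cancellation (18) says that $\Theta(s\zeta^t)=0$. The $\theta_r$ are Lipschitz, and $x_2^2\le x_1x_2\le\prod_{\iota\notin J}\langle\xi_\iota\rangle$. Hence

$$\Theta(\xi)^2\le CN^2U^{-2}\big(1+|H\xi|^2\big)\prod_{\iota\notin J}\langle\xi_\iota\rangle .$$

The factor $1+|H\xi|^2$ is absorbed by half of the exponential. Summing over $\xi_J$ by (F2) gives a factor $CV^{1-2B}$. Each remaining site contributes $\sum_n\langle n\rangle^{1-2\beta_\iota}$, which is finite because $\beta_\iota>1$. Windows therefore contribute at most $C^NU^{-2}V^{1-2B}$.

Summing the bound $C^N(V^{-2B-1}+U^{-2}V^{1-2B})$ over the shells completes the proof. □

## References

M. Arellano, R. Blundell, and S. Bonhomme. Earnings and consumption dynamics: a nonlinear panel data framework. *Econometrica*, 85:693–734, 2017.

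D. Belomestny. Rates of convergence for constrained deconvolution problem. Preprint, 2003.

S. Bonhomme and J.-M. Robin. Generalized non-parametric deconvolution with an application to earnings dynamics. *Review of Economic Studies*, 77:491–533, 2010.

F. Comte and J. Kappus. Density deconvolution from repeated measurements without symmetry assumption on the errors. *Journal of Multivariate Analysis*, 140:31–46, 2015.

A. Delaigle, P. Hall, and A. Meister. On deconvolution with repeated measurements. *Annals of Statistics*, 36:665–685, 2008.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9:586–596, 1981.

L. Ehrenpreis. Solution of some problems of division, II. *American Journal of Mathematics*, 77:286–292, 1955.

K. Evdokimov and H. White. Some extensions of a lemma of Kotlarski. *Econometric Theory*, 28:925–932, 2012.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19:1257–1272, 1991.

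É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50:303–323, 2022.

J. L. Horowitz and M. Markatou. Semiparametric estimation of regression models for panel data. *Review of Economic Studies*, 63:145–168, 1996.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20:69–76, 1967.

D. Kurisu and T. Otsu. On the uniform convergence of deconvolution estimators from repeated measurements. *Econometric Theory*, 38:172–193, 2022.

R. Leipus, A. Philippe, D. Puplinskaitė, and D. Surgailis. Aggregation and long memory: recent developments. arXiv:1306.3301, 2013.

T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis*, 65:139–165, 1998.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

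A. Schick and W. Wefelmeyer. Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Annals of Statistics*, 35:815–843, 2007.

W. B. Wu. Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154, 2005.

Z. Xu. Mixtures of AR(1) components: sieve–Whittle estimation, support localization, and a closed–form EM weight update. Preprint, 2025.
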